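# The Optimal Contrastive Loss for Gaussian Data at Every Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bimodal contrastive learning approximates a joint distribution by tilting the product of its marginals with a score computed from two $r$-dimensional encoders. For Gaussian data, Baptista, Stuart and Tran studied the optimal linear encoders. We remove the restriction to linear encoders and determine the optimal loss for every Gaussian distribution and every $r\ge4$, up to a squared logarithmic factor in the embedding dimension. The result covers conditional and joint losses, and inner-product, distance and cosine scores. With the best linear encoders, the $i$-th canonical pair costs its full mutual information $I_i$ once $i>r$. With arbitrary encoders it costs essentially $\min\{I_i,\log(i/r)\}$. The main step is a bound, independent of the data dimension, on the information that a score of rank $r$ can capture. When all correlations equal $\sigma$ and $t=(1-\sigma^2)^{-1/2}\ge2$, the maximum is $rt$ up to logarithmic factors, compared with $r\log t$ for linear encoders.

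## 1. Introduction

The embedding dimension limits how well a contrastive model can describe the dependence between two modalities. This paper quantifies that limit for Gaussian data, assuming only that the encoders are measurable. Subsection 1.1 explains the problem and Subsection 1.2 gives two examples. Our results are listed in Subsection 1.3, and earlier work is reviewed in Subsection 1.4.

### 1.1 Context

Baptista, Stuart and Tran [1] showed that the population version of CLIP [2] minimizes a Kullback–Leibler (KL) divergence between conditional distributions. They also proposed other losses and scores. Their principal results [1, Theorems 5.1, 5.3 and 5.6] concern Gaussian data and linear encoders, for which the learning problems become low-rank matrix approximation problems.

Encoders used in practice are nonlinear. The learned distribution is then non-Gaussian even when the data are Gaussian, and the matrix calculation no longer applies. A single real coordinate can also store arbitrarily many digits of the input. Any lower bound on the loss must therefore come from the way the score combines the two embeddings.

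### 1.2 Illustrative Examples

Suppose the modalities share $d$ canonical directions, each with correlation $\sigma$, and put $t=(1-\sigma^2)^{-1/2}$. Their mutual information is $d\log t$.

**Precise measurements.** Fix $d>r\ge4$ and let $t\to\infty$. Linear encoders have loss at least $(d-r)\log t$, which diverges. The optimal loss stays bounded, and equals $d\log(d/r)$ up to an error of order $d\log\log d$.

**Many shared directions.** Fix $r\geq4$ and $t\ge2$, and let $d\to\infty$. Linear encoders capture at most $r\log t$ nats. Optimal encoders capture $rt$ nats, up to logarithmic factors. Nonlinearity thus gives an exponential gain in the information per embedding coordinate, while using the coordinates jointly adds at most a logarithmic factor.

### 1.3 Contributions and Paper Overview

- **(C1)** We extend the rank-constrained Gaussian theory of [1] to all measurable encoders. We obtain upper and lower bounds of the same explicit form, with absolute constants, for every covariance matrix (Theorem 3.2).
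- **(C2)** We prove that a score of rank $m$ captures $O(m(t-1)\log^2(mt))$ nats, whatever the data dimension (Theorem 3.6). This is optimal in $m$ and $t$ simultaneously, apart from the logarithms.
- **(C3)** We show that nonlinear encoders can reduce the loss by an unbounded amount, yet save only logarithmic factors in dimension when the loss must be small (Corollaries 3.3 and 3.4).

Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses what remains open. Proofs are in Appendices A and B. Appendix C states the known results that we use.

### 1.4 Literature Review

The closest work is [1]. Linear contrastive learning is related to the singular value decomposition in [3], and optimal low-rank Gaussian conditionals are studied in [4, 5].

For nonlinear encoders, Stuart and Wolf [6] prove universal approximation when the embedding dimension may grow. Li, Zhang, Ying and Zhou [7] bound the excess loss from above by a spectral tail of the log density ratio, under compactness and boundedness assumptions. Gulati et al. [8] find that inner-product scores recover the full information of $d$ Gaussian pairs at dimension $d+1$. The rank constraint on log probabilities is known in language modelling as the softmax bottleneck [9]. These works do not give matching bounds on the loss as a function of the embedding dimension.

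Our tools have the following origins. Reverse hypercontractivity is due to Borell [10]. Its derivation from a modified log-Sobolev inequality is developed in [11], and for quantum semigroups in [12]. Lemma B.1 adapts that argument to matrix-valued functions, using an inequality from [14]. The optimization over matrices in that lemma resembles the amalgamated norms used in [13]. Lemma B.3 is a known normalization from robust statistics [15], closely related to Forster's [16]. We also use volume sampling [17] and random partitions by balls [18].

### 1.5 Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\log_+x=\max\{\log x,0\}$. We write $\mathsf D$ for the KL divergence and $\gamma$ for the standard Gaussian measure on $\mathbb R^n$. For $0<a\le1$, let
$$T_ah(v)=\mathbb E\,h\big(av+\sqrt{1-a^2}\,\xi\big),\qquad \xi\sim\gamma .$$
An *isotropic pair of resolution* $t>1$ is a pair $(U,V)$ with $U=\sigma V+t^{-1}\xi$, where $V,\xi\sim\gamma$ are independent and $\sigma=\sqrt{1-t^{-2}}$. Thus $t$ is the ratio of the marginal to the conditional standard deviation, and $\mathbb E[h(U)|V]=T_\sigma h(V)$.

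## 2. Contrastive Learning with Unrestricted Encoders

Subsection 2.1 recalls the objectives of [1]. Subsection 2.2 places them in one model class, so that they can be treated together.

### 2.1 Population Level Learning Problem

Let $(U,V)\sim\mu$, with marginals $\mu_u,\mu_v$ and finite mutual information $I$. Given encoders $f,g$ with values in $\mathbb R^r$, the score $s(u,v)$ is one of
$$\langle f(u),g(v)\rangle,\qquad -\tfrac12|f(u)-g(v)|^2,\qquad \langle f(u),g(v)\rangle/\tau\ \text{ with }|f|=|g|=1. \tag{1}$$
The model is $\nu\propto e^s\,\mu_u\otimes\mu_v$, with conditionals $\nu_{u|v}\propto e^s\mu_u$ and $\nu_{v|u}\propto e^s\mu_v$. The objective is either the joint loss $\mathsf D(\mu\|\nu)$ or a conditional loss
$$\lambda\,\mathbb E\,\mathsf D(\mu_{u|v}\|\nu_{u|v})+(1-\lambda)\,\mathbb E\,\mathsf D(\mu_{v|u}\|\nu_{v|u}),\qquad 0\le\lambda\le1. \tag{2}$$
The choice $\lambda=\frac12$ gives the population CLIP loss up to an additive constant, and $\lambda=1$ gives a one-sided loss. An objective is $+\infty$ if a distribution appearing in it cannot be normalized.

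**Optimization Problem 2.1.** Fix one of the scores and one of the objectives. Determine $\mathsf J_r$, the infimum of the objective over all measurable encoders into $\mathbb R^r$ and, for the cosine score, over $\tau>0$.

### 2.2 A Common Model Class

Let $\mathcal M_k$ be the set of probability measures
$$\nu(du,dv)=\exp\big(\langle f(u),g(v)\rangle+a(u)+b(v)\big)\,\mu_u(du)\mu_v(dv),$$
where $f,g$ take values in $\mathbb R^k$. Call $\nu$ *regular* if it has such a representation with $f,g$ square integrable and $a,b$ integrable under the marginals of $\mu$.

**Lemma 2.2.** *For every score and objective, $\mathsf J_r\ge\inf_{\nu\in\mathcal M_r}\mathsf D(\mu\|\nu)$. Conversely, $\mathsf J_r\le \mathsf D(\mu\|\nu)$ for every regular $\nu\in\mathcal M_{r-2}$.*

## 3. Gaussian Setting

From now on $\mu$ is a nondegenerate Gaussian on $\mathbb R^{n_u}\times\mathbb R^{n_v}$, with covariance blocks $\mathcal C_{uu},\mathcal C_{uv},\mathcal C_{vv}$. Put $d=\min\{n_u,n_v\}$. The canonical correlations $1>\sigma_1\ge\dots\ge\sigma_d\ge0$ are the singular values of $\mathcal C_{uu}^{-1/2}\mathcal C_{uv}\mathcal C_{vv}^{-1/2}$.

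After an affine change of variables in each modality, $\mu$ consists of independent standard pairs $(U_i,V_i)$ with correlations $\sigma_i$, together with independent remaining coordinates. We work in these coordinates and write
$$I_i=-\tfrac12\log(1-\sigma_i^2),\qquad I=\textstyle\sum_iI_i .$$
Subsection 3.1 records the linear benchmark and Subsection 3.2 states the main theorem. Subsections 3.3 and 3.4 give the results behind its lower and upper bounds.

### 3.1 Linear Encoders

The following is a standard consequence of canonical correlation analysis; compare [4, 5].

**Proposition 3.1.** *For linear encoders into $\mathbb R^r$, normalized or not, every objective is at least $\sum_{i>r}I_i$. This value is attained for the distance score with the one-sided loss, which is the setting of [1, Theorem 5.3].*

### 3.2 Measurable Encoders

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every nondegenerate Gaussian $\mu$, every score and objective above, and every $r\ge4$,*
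$$\sum_{i=1}^d\min\Big\{I_i,\ \log_+\frac{i}{C\,r\log^2(2i)}\Big\}\ \le\ \mathsf J_r\ \le\ \sum_{i=1}^d\min\Big\{I_i,\ \log_+\frac{C\,i}{r}\Big\}. \tag{3}$$
*The lower bound holds for all $r\ge1$.*

In terms of $\mathsf S(\kappa)=\sum_i\min\{I_i,\log_+(i/\kappa)\}$, the theorem gives
$$\mathsf S\big(Cr\log^2(2d)\big)\le\mathsf J_r\le\mathsf S(r/C).$$
The two bounds are the same function, evaluated at two nearby dimensions.

**Corollary 3.3.** *Let $\mu$ be an isotropic pair of resolution $t$ in dimension $d$, and let $r\ge4$. Then*
$$\big|\mathsf J_r-d\log_+\min\{t,d/r\}\big|\le Cd\log\log(3d),$$
*and*
$$c\,r(t-1)\le\sup_d\,(I-\mathsf J_r)\le C\,r(t-1)\log^2(rt).$$

**Corollary 3.4.** *For every $\mu$ and $r$, there are linear encoders of dimension at most $Cr\log^2(2r)+\mathsf J_r$ whose one-sided loss with the distance score is at most $\mathsf J_r$.*

**Remark 3.5.** The value $\mathsf J_r$ does not change if each modality is transformed by an injective Borel map. Theorem 3.2 therefore also applies to nonlinear observations of Gaussian latent variables.

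### 3.3 The Information Captured by a Low-Rank Score

Call bounded measurable maps $f,g:\mathbb R^n\to\mathbb R^m$ *admissible* if $\int e^{\langle f(u),g(v)\rangle}\gamma(du)\le1$ for every $v$. Let $\Gamma_m(t)$ be the supremum of $\mathbb E\langle f(U),g(V)\rangle$ over all $n$ and all admissible maps, where $(U,V)$ is isotropic of resolution $t$.

**Theorem 3.6.** *For all $m\ge2$ and $t>1$,*
$$\Gamma_m(t)\le C\,m\,(t-1)\log^2(mt).$$

The proof, in Appendix B, introduces a noisier copy $Z$ of $V$ which determines $U$ at resolution $\sqrt t$. Ignoring logarithms, it has three parts.

1. Given $Z$, there are coordinates on $\mathbb R^m$ in which typically $|f(U)|\le1$ and $|g(V)|\le e^{O(t)}$.
2. These coordinates may depend on $Z$ in a complicated way, but a suitable random point $X$ of their unit ball carries only $O(mt)$ nats about $Z$.
3. Because $X$ is a positive combination of values of $f$, fixing $X$ confines $g(V)$ to a ball of radius $e^{O(t)}$ in a single norm. A net of that ball costs another $O(mt)$ nats.

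General covariances reduce to the isotropic case.

**Lemma 3.7.** *For every $\nu\in\mathcal M_r$ and $t>1$,*
$$\mathsf D(\mu\|\nu)\ge\sum_i\min\{I_i,\log t\}-\Gamma_{r+3}(t).$$

### 3.4 A Model of Rank Two

The upper bound in (3) applies the following construction to blocks of canonical pairs.

**Proposition 3.8.** *For every nondegenerate Gaussian $\mu$ on $\mathbb R^d\times\mathbb R^d$, there is a regular $\nu\in\mathcal M_2$ with $\mathsf D(\mu\|\nu)\le d\log(C_0d)$, where $C_0\ge1$ is absolute.*

One encoder stores the location of $u$, at a sequence of scales, in the digits of an integer. The other predicts these digits and uses its magnitude to indicate how many of them are reliable.

## 4. Discussion and Outlook

The canonical correlations still govern contrastive learning when the encoders are unrestricted, but they enter differently. Relative to the linear theory of [1], the cost of a discarded direction is capped by the logarithm of its index divided by the embedding dimension.

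Theorem 3.2 estimates the optimal value and does not identify minimizers. We do not know whether its factor $\log^2(2i)$ can be removed. The upper bound uses discontinuous encoders with a large dynamic range and, for the cosine score, a small temperature. It would be useful to know how much of the gain survives with bounded scores or finite batches.

## Appendix A. Proofs of Optimization Results

**Proof of Lemma 2.2.** For each score in (1), the measures $\nu$, $\mu_v\nu_{u|v}$ and $\mu_u\nu_{v|u}$ belong to $\mathcal M_r$ whenever they are defined. Their divergences from $\mu$ are the joint loss and the two expectations in (2). This proves the first claim.

By the chain rule, the joint loss dominates (2), so it suffices to prove the second claim for the joint loss. For a score $s$, that loss equals
$$I-\mathbb E_\mu s+\log\mathbb E_{\mu_u\otimes\mu_v}e^s. \tag{4}$$
Replace $f,g,a,b$ by their conditional expectations on increasing finite partitions that generate the Borel sets. The last term of (4) does not exceed its original value, by Jensen's inequality. The middle term converges, by martingale convergence in $L^2$ and $L^1$. We may therefore assume that $f,g,a,b$ are bounded.

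Expression (4) ignores additive constants in $s$ and is continuous under uniform convergence. As $L\to\infty$,
$$(L+a/L)(L+b/L)=L^2+a+b+O(L^{-2}),$$
so one extra coordinate suffices for the inner product. With $a'=a+|f|^2/2$ and $b'=b+|g|^2/2$,
$$-\tfrac12\big|(f,L-a'/L)-(g,b'/L)\big|^2=\langle f,g\rangle+a+b-\tfrac12L^2+O(L^{-2}),$$
so one extra coordinate suffices for the distance. Finally, lift bounded encoders $F,G$ to the sphere by $x\mapsto(\sqrt\tau x,\sqrt{1-\tau|x|^2})$. The cosine score becomes $1/\tau-\frac12|F-G|^2+O(\tau)$, at the cost of a second coordinate. ∎

**Proof of Proposition 3.1.** If $\nu_{u|v}$ depends only on $Hv$, with $H$ of rank at most $r$, then
$$\mathbb E\,\mathsf D(\mu_{u|v}\|\nu_{u|v})\ge I-I(U;HV).$$
The pair $(U,HV)$ has at most $r$ nonzero canonical correlations. By singular value interlacing they are bounded by $\sigma_1,\dots,\sigma_r$, so the right side is at least $\sum_{i>r}I_i$. The other conditional is symmetric, and the joint loss dominates both.

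For attainment, take $f_i(u)=e^{I_i}\sigma_iu_i$ and $g_i(v)=e^{I_i}v_i$ for $i\le\min\{r,d\}$. The distance score is then the log-likelihood of those coordinates of $v$ given $u$, up to a constant. ∎

**Proof of Lemma 3.7.** Appending independent standard coordinates to both measures, we may assume $n_u=n_v$. Put $\sigma=\sqrt{1-t^{-2}}$.

Suppose first that all $\sigma_i\le\sigma$, and that the divergence is finite. Write
$$s=\log\frac{d\nu}{d(\gamma\otimes\gamma)}=\langle f,g\rangle,$$
absorbing $a,b$ into two extra coordinates. Then $s\in L^1(\mu)$ and $\mathsf D(\mu\|\nu)=I-\mathbb E_\mu s$.

Set each of $f,g$ to zero where its norm exceeds $L$, and call the resulting score $s_L$. By dominated convergence, $\mathbb E_\mu s_L\to\mathbb E_\mu s$ and $\mathbb E_{\gamma\otimes\gamma}e^{s_L}\to1$. The score
$$s_L(u,v)-\log\int e^{s_L(u',v)}\gamma(du')$$
comes from an admissible pair $(\tilde f,\tilde g)$ in dimension $r+3$. By Jensen's inequality its mean under $\mu$ is at least $\mathbb E_\mu s-o(1)$.

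We can realize $\mu$ as the law of $(U,V')$, where $(U,V)$ is isotropic of resolution $t$ and $V_i'$ is a noisy copy of $V_i$ with correlation $\sigma_i/\sigma$. Replacing $\tilde g$ by $\mathbb E[\tilde g(V')|V=\cdot\,]$ preserves the mean score and, by convexity, admissibility. Hence $\mathbb E_\mu s\le\Gamma_{r+3}(t)$, which proves this case.

In general, for each $i$ with $\sigma_i>\sigma$, let $W_i$ be $U_i$ plus independent Gaussian noise. Choose its variance so that the correlation of $U_i,V_i$ given $W_i$ equals $\sigma$. This is possible because that correlation varies continuously from $0$ to $\sigma_i$. Append the same channel $k(w|u)$ to $\nu$. The chain rule gives
$$\mathsf D(\mu\|\nu)\ge\mathbb E\,\mathsf D(\mu^W\|\nu^W).$$
Each $\mu^w$ is Gaussian with canonical correlations $\min\{\sigma_i,\sigma\}$. Each $\nu^w\propto k(w|u)\nu$ belongs to the class $\mathcal M_r$ formed from the marginals of $\mu^w$. Applying the first case finishes the proof. ∎

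**Proof of Proposition 3.8.** Rescale $U$ so that $U=W+\xi$, where $W$ is a function of $V$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $V$. Put
$$q=2^{d+1},\qquad R_j=2^{j+2}d^{3/2},\qquad b_j=4\sqrt{d(j+1)},\qquad 0\le j\le J,$$
where $J$ will be large.

For each $j$, take an independent Poisson process of centres and arrival times in $\mathbb R^d\times(0,\infty)$. Assign each point of $\mathbb R^d$ to the earliest centre within distance $R_j$. The resulting cells have diameter at most $2R_j$.

Call $w$ *safe at level $j$* if the earliest centre within distance $R_j+b_j$ is within distance $R_j-b_j$. In that case the ball of radius $b_j$ about $w$ lies in one cell. A fixed $w$ is unsafe with probability
$$1-\Big(\frac{R_j-b_j}{R_j+b_j}\Big)^d\le\frac{2db_j}{R_j}=2^{1-j}\sqrt{j+1}.$$
Let $j(w)$ be one plus the highest unsafe level, or zero if there is none. Then $\mathbb E\,j(w)\le C$, uniformly in $w$, $d$ and $J$.

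Give all cells independent uniform labels in $\{0,\dots,q-1\}$. Let $x(w)$ be the integer whose $j$-th digit in base $q$ is the label of the level-$j$ cell of $w$. With $\Lambda=\mathbb E|U|^2$, define $\nu=\mu_v\nu_{u|v}$ by
$$\nu_{u|v}(du)=\frac1{Z(w)}\exp\Big(-q^{-2j(w)}\big(x(u)-x(w)\big)^2-\frac{|u|^2}{\Lambda}\Big)du .$$
Expanding the square shows that $\nu\in\mathcal M_2$, with $f=(x^2,x)$. It is regular because $x$, $j$ and $Z$ take finitely many values. Moreover,
$$\mathsf D(\mu\|\nu)=1-\tfrac d2\log(2\pi e)+\mathbb E\big[q^{-2j(W)}(x(U)-x(W))^2\big]+\mathbb E\log Z(W). \tag{5}$$

If the highest differing digit is $i$, then $|x(U)-x(W)|<q^{i+1}$. If also $i\ge j(W)$, then $|\xi|>b_i$, an event of probability at most $2^{d/2}e^{-b_i^2/4}$. The first expectation in (5) is therefore at most
$$1+\sum_{i\ge0}\big(16\sqrt2\,e^{-4}\big)^{d(i+1)}\le2 .$$

To bound $Z(w)$, fix the partitions and average over the labels. If $|u-w|>2R_{i-1}$, then $u$ and $w$ lie in different cells at all levels below $i$. Conditional on all labels except those $i$ labels of $u$, the difference $x(u)-x(w)$ is uniform on $q^i$ consecutive integers. Also $\sum_{l\in\mathbb Z}e^{-l^2/q^{2j}}\le3q^j$.

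Let $v_0\le(2\pi e)^{d/2}(8d)^d$ be the volume of a ball of radius $2R_0$. For large $J$, the average of $Z(w)$ is at most
$$3q^{j(w)}\Big(\sum_{i=0}^Jq^{-i}2^{id}v_0+q^{-J-1}(\pi\Lambda)^{d/2}\Big)\le9q^{j(w)}v_0 .$$
By Jensen's inequality, the average of (5) over partitions and labels is at most $d\log(8d)+Cd$. Some realization satisfies this bound. ∎

**Proof of Theorem 3.2.** *Upper bound.* Take $C\ge12eC_0$. Let $N$ be the last index with $I_N>\log_+(CN/r)$, or zero if there is none. Model the pairs with index above $N$ by the product of their marginals. This costs $\sum_{i>N}I_i$.

If $N\le r-2$, the first $N$ pairs are represented exactly by a regular member of $\mathcal M_{r-2}$. Otherwise, divide them into $\lfloor(r-2)/2\rfloor\ge r/6$ blocks of size at most $12N/r$, and apply Proposition 3.8 to each block. The product of these models is a regular member of $\mathcal M_{r-2}$. Since $N!\ge(N/e)^N$, it costs at most
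$$N\log(12C_0N/r)\le\sum_{i\le N}\log_+(Ci/r).$$
By monotonicity, the minimum on the right of (3) is $\log_+(Ci/r)$ for $i\le N$ and $I_i$ for $i>N$. Lemma 2.2 gives the upper bound.

*Lower bound.* Put $N(x)=\#\{i:I_i>\log x\}$ and $\kappa(x)=C_1rx\log^2(4rx)$. If $C_1$ is large, Theorem 3.6 gives $\Gamma_{r+3}(t)\le\int_1^t\kappa(x)\,dx/x$. The function $N-\kappa$ is decreasing, so Lemmas 2.2 and 3.7 give
$$\mathsf J_r\ge\sup_{t>1}\int_1^t\big(N(x)-\kappa(x)\big)\frac{dx}x=\int_1^\infty\big(N(x)-\kappa(x)\big)_+\frac{dx}x .$$
The left side of (3) equals
$$\int_1^\infty\#\big\{i\le N(x):\ i>Crx\log^2(2i)\big\}\,\frac{dx}x .$$
For large $C$, any index counted here satisfies $i\ge2rx$, and hence $i>\kappa(x)+1$. The count is thus at most $(N(x)-\kappa(x))_+$. ∎

**Proof of Corollary 3.3.** The first estimate follows from (3) and $\sum_{i\le d}\log(d/i)\le d$. The upper bound on $I-\mathsf J_r$ follows from Lemma 2.2, Lemma 3.7 and Theorem 3.6.

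For the lower bound, let $C$ be as in (3). If $t\ge eC$ and $d$ is large, each index $i\le rt/(eC)$ contributes at least one to $I-\mathsf S(r/C)$. If $t<eC$, take $d=r-2$. Then $\mathsf J_r=0$ and $I=(r-2)\log t\ge cr(t-1)$. ∎

**Proof of Corollary 3.4.** There is an integer $i_0\le Cr\log^2(2r)$ beyond which the logarithm on the left of (3) is at least one. Hence $\mathsf J_r\ge\sum_{i>i_0}\min\{I_i,1\}$. Since the $I_i$ decrease, $I_i<1$ for $i>i_0+\mathsf J_r$. Therefore $\sum_{i>i_0+\mathsf J_r}I_i\le\mathsf J_r$, and Proposition 3.1 applies. ∎

## Appendix B. Proof of the Information Bound

In this appendix $\mathrm{Id}$ denotes an identity matrix.

### B.1 Gaussian Averages of Positive Matrices

Let $M$ be a measurable function from $\mathbb R^n$ to the symmetric $m\times m$ matrices, with $\kappa\,\mathrm{Id}\preceq M\preceq\mathrm{Id}$ for some $\kappa>0$. For $0<|p|\le1$, define
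$$F_p(M)=\frac1p\log\ \min_{\det S=1}\ \frac1m\,\mathbb E_\gamma\operatorname{tr}(SMS^\top)^p .$$
The minimum exists. Indeed, the trace is at least $(\kappa\|S\|^2)^p$ when $p>0$, and at least $\|S^{-1}\|^{2|p|}$ when $p<0$.

**Lemma B.1.** *If $0<\sigma<1$ and $p_0=(1-\sigma^2)/(1+\sigma^2)$, then $F_{-p_0}(T_\sigma M)\ge F_{p_0}(M)$.*

*Proof.* For $0\le\eta\le\log(1/\sigma)$, put $p=1-(1-p_0)e^{2\eta}$. This decreases from $p_0$ to $-p_0$, satisfies $p'=-2(1-p)$, and vanishes at one time $\eta_0$. Write
$$A=S(T_{e^{-\eta}}M)S^\top,\qquad z=\tfrac1m\mathbb E\operatorname{tr}A^p,\qquad \phi(\eta,S)=\tfrac1p\log z,$$
and let $F(\eta)=F_p(T_{e^{-\eta}}M)$.

Away from $\eta_0$, the minimizers of $z$ lie locally in a compact set. So $F$ is continuous there, including at $0$, and locally Lipschitz for $\eta>0$. Wherever it is differentiable, $F'=\partial_\eta\phi(\eta,S)$ at a minimizer $S$.

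Vary this minimizer to $e^{\epsilon X}S$, with $X$ symmetric and traceless. Stationarity gives $\mathbb E\operatorname{tr}(XA^p)=0$, so $\mathbb EA^p=z\,\mathrm{Id}$. We have $\partial_\eta A=\Delta A-x\cdot\nabla A$. Differentiation and Gaussian integration by parts give
$$mz\,\partial_\eta\phi=-\sum_l\mathbb E\operatorname{tr}\big(\partial_l(A^{p-1})\,\partial_lA\big)+\frac{p'}{p^2}\operatorname{Ent}(A^p), \tag{6}$$
with $\operatorname{Ent}$ as in (F3).

For $a,b>0$ and $0<|p|\le1$,
$$(a-b)(b^{p-1}-a^{p-1})\ge\frac{1-p}{p^2}(a^p-b^p)(\log a^p-\log b^p).$$
To check this, scale to $a=e^x$ and $b=e^{-x}$ with $x\ge0$. The inequality is then the product of $\sinh x\ge\sinh(px)/p$ and $\sinh((1-p)x)\ge(1-p)x$.

By (F4) and then (F3), the first term on the right of (6) is at least $2(1-p)p^{-2}\operatorname{Ent}(A^p)$. Thus $F$ is nondecreasing on each side of $\eta_0$.

Finally, $F(\eta)\le\phi(\eta,\mathrm{Id})$ before $\eta_0$, and $F(\eta)\ge\phi(\eta,\mathrm{Id})$ after it. From both sides, $\phi(\eta,\mathrm{Id})$ tends to $\frac1m\mathbb E\log\det T_{e^{-\eta_0}}M$. This joins the two inequalities. ∎

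**Lemma B.2.** *Suppose $0\preceq M\preceq\mathrm{Id}$ and $\mathbb E_\gamma M\succeq\alpha\,\mathrm{Id}$ with $\alpha>0$. Let $t>1$, $\sigma=\sqrt{1-t^{-2}}$ and $0<\delta<1$. With $\gamma$-probability at least $1-\delta$,*
$$\log\frac1{\lambda_{\min}(T_\sigma M)}\le Ct^2\log(2m)\log\frac{2m}{\alpha\delta}.$$

*Proof.* The bound is uniform in $M$, so we may replace $M$ by $(1-\kappa)M+\kappa\,\mathrm{Id}$ with $\kappa$ arbitrarily small. Put $A=T_\sigma M$ and $p=p_0\ge1/(2t^2)$.

If $\det S=1$, then $\|S\|\ge1$. For a top right singular vector $e$ of $S$,
$$\operatorname{tr}(SMS^\top)^p\ge(e^\top Me)^p\ge e^\top Me .$$
Hence $F_p(M)\ge p^{-1}\log(\alpha/m)$. Lemma B.1 supplies a fixed $S$ with $\det S=1$ and $\mathbb E\operatorname{tr}(SAS^\top)^{-p}\le m^2/\alpha$.

Put $\beta=(\alpha\delta/m^3)^{2t^2}$. By Markov's inequality, outside an event of probability $\delta/m$,
$$A\succeq B:=\beta\,S^{-1}S^{-\top}.$$
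In particular $B\preceq\mathrm{Id}$. Since $\det B=\beta^m$, the eigenvectors of $B$ with eigenvalue below $\beta^2$ span a fixed subspace $N_1$ of dimension less than $m/2$.

Write $a(y)=|A^{1/2}y|$, which is $1$-Lipschitz. If $y_1$ is the projection of $y$ onto $N_1$, then outside the exceptional event
$$|y-y_1|\le a(y)/\beta,\qquad a(y_1)\le2a(y)/\beta .$$

The compression of $M$ to $N_1$ satisfies the same hypotheses, so we may repeat the argument there with the same $\beta$. After $j\le1+\lfloor\log_2m\rfloor\le m$ rounds the subspace is zero. Outside an event of probability $\delta$, summing the increments gives $|y|\le(2/\beta)^ja(y)$ for all $y$. Thus $\lambda_{\min}(A)\ge(\beta/2)^{2j}$. ∎

### B.2 Coordinates in Which Both Encoders Are Bounded

For a random vector $f\in\mathbb R^m$ and a positive definite matrix $S$, put $\hat f=Sf/\sqrt{1+|Sf|^2}$. Call $S$ a *$\theta$-frame* for $f$ if
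$$\mathbb E\hat f\hat f^\top=(\theta/m)\,\mathrm{Id}.$$
Taking traces shows that in this case $\mathbb P(|Sf|>1)\le2\theta$.

**Lemma B.3.** *A bounded random vector with a density has a $\theta$-frame for every $0<\theta<1/2$.*

*Proof.* Minimize $\mathbb E\log(1+f^\top Pf)-\frac\theta m\log\det P$ over positive definite $P$. There is $\epsilon>0$ such that $\mathbb P(|\langle e,f\rangle|\ge\epsilon)\ge\frac12$ for all unit vectors $e$. The objective is therefore at least
$$\tfrac12\log(1+\epsilon^2\|P\|)-\tfrac\theta m\log\det P,$$
which tends to infinity as $P$ leaves compact subsets of the positive definite cone. At a minimizer, $\mathbb E[ff^\top/(1+f^\top Pf)]=\frac\theta mP^{-1}$. Take $S=P^{1/2}$. ∎

Below, $f$ may also depend on auxiliary randomness that is independent of all Gaussian variables. We regard this randomness as part of $U$, and include it in the marginal and conditional laws of $U$ without changing notation. Lemma B.2 is applied to the average of $\hat f\hat f^\top$ over this randomness.

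**Lemma B.4.** *Let $(U,V)$ be isotropic of resolution $t$. Let $S$ be a $\theta$-frame for $f(U)$ with $\theta\le1/4$, and suppose $\mathbb E|\langle f(U),g(V)\rangle|\le L$. With probability at least $1-4\theta$,*
$$|Sf(U)|\le1\qquad\text{and}\qquad|S^{-1}g(V)|\le\frac L\theta\exp\big(Ct^2\log^2(m/\theta)\big).$$

*Proof.* Let $A(V)=\mathbb E[\hat f\hat f^\top|V]$. Since $|\hat f|\le1$,
$$|A(V)S^{-1}g(V)|\le\mathbb E\big[\,|\langle f(U),g(V)\rangle|\ \big|\ V\big].$$
The right side exceeds $L/\theta$ with probability at most $\theta$. Apply Lemma B.2 with $\alpha=\theta/m$ and $\delta=\theta$, and use $\mathbb P(|Sf|>1)\le2\theta$. ∎

### B.3 A Tail Bound for Admissible Scores

**Proposition B.5.** *Let $m\ge2$ and $t\ge2$. Let $s=\langle f(U),g(V)\rangle$ be an admissible score on an isotropic pair of resolution $t$, and put $H=1+\mathbb E|s|$. If $\mathbb P(s\ge k)\ge\delta>0$, then*
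$$k\le Cmt\,\ell^2,\qquad\text{where }\ \ell=\log(mtH/\delta).$$

*Proof.* **Step 1: limiting the range of scales.** Let $\zeta_1,\zeta_2$ be auxiliary vectors, independent and uniform in the unit ball of $\mathbb R^m$. Add $\epsilon\zeta_1$ to $f$, where $\epsilon>0$ and $\epsilon\sup|g|\le1$. Now $f$ has a density, and hence a $\delta/8$-frame $S$. Replace $(f,g)$ by $(Sf,S^{-1}g)$.

By Lemma B.4, there is $1\le D\le Ct^2\ell^2$ such that $|f|\le1$ and $|g|\le e^D$ with probability at least $1-\delta/2$. Set each encoder to zero where it violates its bound, and then add $e^{-D}\zeta_2$ to $f$.

Keep the names $f,g,s$ for the result. Let $\mathcal Y$ be the range of $g$, and write $h_y=\langle f,y\rangle$. Each addition of noise changed the score by at most one, so
$$|f|\le2,\qquad \mathbb P(s\ge k-2)\ge\delta/2,\qquad \mathbb E|s|\le2H,\qquad \mathbb E_\gamma e^{(h_y)_+}\le12\quad(y\in\mathcal Y). \tag{7}$$

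**Step 2: local frames.** Put $\rho=\sqrt{1-1/t}$. Let $Z$ be a noisy copy of $V$ with correlation $\rho/\sigma$, so that $U$ and $Z$ have correlation $\rho$. Write $\pi_z$ for the law of $U$ given $Z=z$.

The coordinate variance of $U$ is $1/t$ given $Z$, and $1/t^2$ given $(V,Z)$. Hence, given $Z=z$, the standardized pair $(U,V)$ is isotropic of resolution $\sqrt t$.

Let $\theta=\delta/32$, and choose a $\theta$-frame $S_z$ for $f$ under $\pi_z$. The choice can be made measurable, since the objective in Lemma B.3 is continuous in $(z,P)$. Write
$$c_z=(1+|S_zf|^2)^{-1/2},\qquad \hat f_z=c_zS_zf .$$
The noise $e^{-D}\zeta_2$ gives every unit projection of $f$ a density at most $me^D/2$ under $\pi_z$. Since $\pi_z(|S_zf|\le1)\ge\frac12$, it follows that
$$\|S_z\|\le2me^D,\qquad (5me^D)^{-1}\le c_z\le1. \tag{8}$$

By (7), the set
$$E=\big\{z:\ \mathbb P(s\ge k-2\,|\,z)\ge\delta/4,\ \ \mathbb E[\,|s|\,|\,z]\le16H/\delta\big\}$$
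has $\gamma(E)\ge\delta/8$. Apply Lemma B.4 conditionally on $z\in E$. It gives $R\ge1$, with $\log R\le Ct\ell^2$, such that
$$G_z=\{s\ge k-2,\ |S_zf|\le1,\ |S_z^{-1}g|\le R\}\quad\text{satisfies}\quad\mathbb P(G_z\,|\,z)\ge\delta/8. \tag{9}$$

**Step 3: a random point carrying little information.** Define the ellipsoid
$$\mathcal E_z=\Big\{\int f\,c_z\big(1+\langle\xi,\hat f_z\rangle\big)\,d\pi_z:\ |\xi|\le\tfrac12\Big\}. \tag{10}$$
By the frame identity, $S_z\mathcal E_z$ is a ball of radius $\theta/(2m)$. Its centre has norm at most $\sqrt\theta$, so it lies in the unit ball.

Let $\kappa_z$ be the uniform law on $\mathcal E_z$. Under a new probability $Q$, draw $Z\sim\gamma(\cdot|E)$ and then $X\sim\kappa_Z$. We claim that
$$\mathcal I:=\mathbb E_Q\,\mathsf D(Q_{Z|X}\|\gamma)\le Cmt\ell^2. \tag{11}$$
This quantity is finite, because $|X|\le4$ and, by (8), the densities of the $\kappa_z$ are uniformly bounded.

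Let $Z'$ be obtained from $Z$ through the kernel $T_{\sqrt\rho}$, independently of $X$ given $Z$. Let $\pi'_{z'}$ be the law of $U$ obtained from $z'$ through the same kernel. Then $\pi_z=\mathbb E[\pi'_{Z'}|Z=z]$. In the Gaussian chain $Z\to Z'\to U$, the pair $(U,Z')$ given $Z$ has resolution $\sqrt{1+\rho}\le\sqrt2$. Put
$$\Sigma=\int\hat f_z\hat f_z^\top\,d\pi'_{z'},\qquad\lambda=\lambda_{\min}(\Sigma).$$
Integrating the tail bound of Lemma B.2 gives, for every $z$,
$$\mathbb E[\log(1/\lambda)\,|\,Z=z]\le C\ell^2. \tag{12}$$

We now construct a prediction $\psi_{z'}$ of $X$ that does not depend on $z$. Let $J=1+\lceil\log_2(5me^D)\rceil$, so that $\log J\le C\ell$. Define $\psi_{z'}$ as the law of
$$\sum_{i=1}^m\xi_ia_if(U_i),$$
where all variables are independent, $U_i\sim\pi'_{z'}$, the $a_i$ are uniform on $\{1,\frac12,\dots,2^{1-J}\}$, and the $\xi_i$ are standard Cauchy.

Fix $z,z'$, and let $B$ have columns $\hat f_z(U_i)$. Under the probability reweighted by $(\det B)^2$, (F5) gives $\mathbb E\|B^{-1}\|_F^2\le m/\lambda$. The event $\|B^{-1}\|^2\le2m/\lambda$ thus has reweighted probability at least $\frac12$. As $|\det B|\le1$, its original probability is at least $\frac12m!\det\Sigma\ge\lambda^m/2$.

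By (8), given the $U_i$, there is probability $J^{-m}$ that $1\le a_i/c_z(U_i)<2$ for all $i$. When both events occur, the matrix $B'$ with columns $a_iS_zf(U_i)$ satisfies
$$|\det B'|\le2^m,\qquad\|B'^{-1}\|^2\le2m/\lambda .$$
Consequently, everywhere on the unit ball, the image of $\psi_{z'}$ under $S_z$ has density at least
$$\frac12\left(\frac{\lambda}{2\pi J(1+2m/\lambda)}\right)^m .$$
The image of $\kappa_z$ is supported in that ball and has density at most $(m^{3/2}/\theta)^m$. Hence $\mathsf D(\kappa_z\|\psi_{z'})\le Cm(\ell+\log(1/\lambda))$. By (12),
$$I_Q(X;Z\,|\,Z')\le\mathbb E_Q\,\mathsf D(\kappa_Z\|\psi_{Z'})\le Cm\ell^2 .$$

Let $\mathcal I'=\mathbb E_Q\,\mathsf D(Q_{Z'|X}\|\gamma)$. By (F2), $\mathcal I'\le\rho\,\mathcal I$. Since $X\to Z\to Z'$ is a Markov chain,
$$\mathcal I-\mathcal I'=I_Q(X;Z\,|\,Z')+\mathsf D(Q_Z\|\gamma)-\mathsf D(Q_{Z'}\|\gamma)\le Cm\ell^2+\log(8/\delta).$$
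As $1-\rho\ge1/(2t)$, this proves (11).

**Step 4: a single norm.** By (11), we can fix $x$ such that
$$\mathsf D(Q_{Z|X=x}\|\gamma)\le k_1:=Cmt\ell^2$$
and $x\in\mathcal E_Z$ almost surely under $Q_{Z|X=x}$. Define a probability $P_x$ by drawing $Z\sim Q_{Z|X=x}$, and then drawing $(U,V)$ from its original law conditioned on $Z$ and $G_Z$. By (9), the chain rule and data processing,
$$\mathsf D\big((P_x)_U\|\gamma\big)\le k_1+\log(8/\delta). \tag{13}$$

Since $|S_Zx|\le1$, it follows from (9) that $g(V)$ lies $P_x$-almost surely in
$$\mathcal Y_x=\{y\in\mathcal Y:\langle x,y\rangle\ge-R\}.$$
Fix $y\in\mathcal Y_x$. If $x\in\mathcal E_z$, then (10) gives $x=\int f\omega\,d\pi_z$, where $0\le\omega\le2$ and $\omega\ge\frac13$ on $\{|S_zf|\le1\}$. Therefore
$$\frac13\int_{\{|S_zf|\le1\}}|h_y|\,d\pi_z\le2\int(h_y)_+\,\omega\,d\pi_z-\langle x,y\rangle\le4\int(h_y)_+\,d\pi_z+R .$$
The mixture of the $\pi_z$ under $Q_{Z|X=x}$ has divergence at most $k_1$ from $\gamma$. By (F1) and (7), the average of the last integral is at most $k_1+\log12$. Using (9) again,
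$$\|y\|_x:=\mathbb E_{P_x}|h_y(U)|\le R':=\frac{24}\delta\big(R+4k_1+4\log12\big)\qquad(y\in\mathcal Y_x). \tag{14}$$
Here $\log R'\le Ct\ell^2$. The function $\|\cdot\|_x$ is a norm on $\mathbb R^m$, because $f(U)$ has a density under $P_x$.

**Step 5: a net.** By Auerbach's lemma there is a basis $y_1,\dots,y_m$ of unit vectors for $\|\cdot\|_x$ in which every coefficient of any $y$ has modulus at most $\|y\|_x$. By (14), the coefficients of $\mathcal Y_x$ lie in $[-R',R']^m$.

Partition this box into at most $(4mR'+1)^m$ cubes of side at most $1/(2m)$. In each cube meeting $\mathcal Y_x$, choose a representative from $\mathcal Y_x$. Let $Y$ be the representative of the cube containing $g(V)$.

Under $P_x$, the sum $\sum_j|h_{y_j}(U)|$ has mean $m$, so it is at most $2m$ with probability at least $\frac12$. On that event, $h_Y(U)\ge s-1\ge k-3$. Apply (F1) conditionally on $Y$, and use (7) and (13):
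$$\frac{k-3}2\le\mathbb E_{P_x}\big(h_Y(U)\big)_+\le k_1+\log\frac8\delta+I_{P_x}(U;Y)+\log12 .$$
Finally, $I_{P_x}(U;Y)\le m\log(4mR'+1)\le Cmt\ell^2$. ∎

### B.4 Proof of Theorem 3.6

Let $t\ge2$, and take an admissible score with $\mathbb Es\ge0$. Proposition B.5 bounds its upper $\delta$-quantile. Integrating over $\delta\in(0,1)$ gives $\mathbb Es_+\le Cmt\log^2(mtH)$. Since $H\le1+2\mathbb Es_+$, we obtain $H\le Cmt\log^2(mtH)$. As $H$ is finite, this implies
$$\mathbb Es\le H\le Cmt\log^2(mt),$$
which proves the theorem for $t\ge2$.

For $1<t<2$, write $\sigma=a\sigma_0$, where $\sigma_0=\sqrt3/2$ corresponds to resolution $2$. If $h$ is bounded and $\mathbb E_\gamma e^h\le1$, then (F1) and (F2) give, for every probability measure $P$,
$$a^{-2}\int T_ah\,dP\le a^{-2}\,\mathsf D(PT_a\|\gamma)\le\mathsf D(P\|\gamma).$$
By (F1), $\mathbb E_\gamma\exp(a^{-2}T_ah)\le1$. Thus $(a^{-2}T_af,g)$ is admissible whenever $(f,g)$ is. Since $T_\sigma=T_{\sigma_0}T_a$,
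$$\Gamma_m(t)\le a^2\,\Gamma_m(2)\le\tfrac83(t-1)\,\Gamma_m(2).$$
This completes the proof. ∎

## Appendix C. Useful Inequalities and Identities

**(F1) Gibbs variational formula.** For a probability measure $\pi$ and bounded measurable $h$,
$$\log\mathbb E_\pi e^h=\sup_P\big\{\mathbb E_Ph-\mathsf D(P\|\pi)\big\}.$$

**(F2) Gaussian entropy contraction** [19, Chapter 5]. If $PT_a$ is the image of $P$ under the kernel $T_a$, then $\mathsf D(PT_a\|\gamma)\le a^2\,\mathsf D(P\|\gamma)$.

**(F3) Matrix modified log-Sobolev inequality** [14]. Let $B$ be smooth and positive definite, with $B$, $B^{-1}$ and $\nabla B$ bounded. Then
$$\operatorname{Ent}(B):=\mathbb E_\gamma\operatorname{tr}(B\log B)-\operatorname{tr}\big(\mathbb E_\gamma B\,\log\mathbb E_\gamma B\big)\le\frac12\sum_l\mathbb E_\gamma\operatorname{tr}\big(\partial_lB\ \partial_l\log B\big).$$

**(F4) Daleckii–Krein formula.** Let $A$ be a smooth symmetric matrix function, and let $\varphi,\chi$ be smooth near its spectrum. In an eigenbasis of $A$, with eigenvalues $a_i$,
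$$\operatorname{tr}\big(\partial\varphi(A)\,\partial\chi(A)\big)=\sum_{i,j}\frac{\varphi(a_i)-\varphi(a_j)}{a_i-a_j}\,\frac{\chi(a_i)-\chi(a_j)}{a_i-a_j}\,(\partial A)_{ij}^2 .$$
The quotients are read as derivatives when $a_i=a_j$.

**(F5) Volume sampling identities** (compare [17]). Let $B$ be an $m\times m$ matrix with independent, identically distributed columns whose second moment matrix is $\Sigma\succ0$. Then
$$\mathbb E(\det B)^2=m!\det\Sigma,\qquad \mathbb E\|\operatorname{adj}B\|_F^2=m!\det\Sigma\,\operatorname{tr}\Sigma^{-1}.$$
The first identity follows by expanding the determinants. The second follows by applying the first to each minor of order $m-1$.
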